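# Learning to Route with End-to-End Feedback: The Value of a Weighted Spanner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main result of Zhu and Modiano on stochastic online shortest path routing with end-to-end feedback. On a network with $d$ links, one polynomial time policy has both instance-dependent regret $O((d^2\ln T+d^3)\Delta_{\max}/\Delta_{\min}^2)$ and worst case regret $\widetilde O(d\sqrt T)$. The original argument obtains the second bound by switching to an adversarial bandit algorithm. We keep the top-two stopping test, drop the switch, and sample each exploration path in inverse proportion to its estimated gap. Both bounds then come from one geometric sum. The only tools are the Cauchy–Schwarz inequality, the Sherman–Morrison formula and a scalar Chernoff bound.

## 1 Introduction

Consider a decision maker (DM) who sends $T$ packets through a directed acyclic network whose $d$ links have unknown mean delays. For each packet the DM picks a path and sees only the total delay, as happens when an overlay network runs on devices that report nothing. The DM must try paths in order to learn, and pays *regret* whenever it tries a slow one. There may be exponentially many paths, so it cannot afford to list them.

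Optimism [APS11] and phased elimination [LS20] have low regret here, but they require maximizing a nonlinear function over all paths. Zhu and Modiano [ZM18] proposed the efficient Top-Two Comparison (TTC) algorithm, which cycles through a basis of paths until the two best estimated delays separate. Their main theorem says that a modified version (MTTC) has expected regret

$$
O\left(\frac{(d^2\ln T+d^3)\Delta_{\max}}{\Delta_{\min}^2}\right)\qquad\text{and}\qquad\widetilde O\big(d\sqrt T\big)\tag{1}
$$

simultaneously, where $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest gaps. They state it first for identifiable networks and then for general ones.

Their proof uses the method of mixtures, a second deviation theorem for singular designs, and two determinant-based basis constructions. For the worst case bound it calls the adversarial algorithm of Bubeck and Eldan [BE15], which rests on self-concordant barriers and log-concave sampling. Later efficient algorithms use other normalizations, give only one of the bounds, or lose powers of $d$ (Section 7). This leaves a question:

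*Can both bounds be proved by one elementary argument, with no other bandit algorithm as a subroutine?*

We show that they can.

- We prove the instance-dependent bound for the unmodified TTC algorithm from a scalar tail bound.
- We construct $6d$ exploration paths adapted to any given path costs. This is the only real work in the paper.
- With estimated gaps as costs, we obtain both bounds in (1) from one induction and one sum. The policy differs from MTTC, for a reason given in Section 2.3.
- We cover general networks by contracting links, and remove the basis-dependent factor $S^2$ of [ZM18]. The general statement needs a start-up term, which we show no policy can dispense with.

Section 2 fixes the model and Section 3 states the two tools. Section 4 treats TTC, Section 5 the weighted algorithm, and Section 6 the final theorem. Section 7 discusses earlier work and Section 8 concludes. The proofs are in Appendix A, and the core argument is A.1, A.2 and A.4.

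## 2 Problem Formulation

### 2.1 Notation

A path runs from the source to the destination. We identify it with its link indicator vector $a\in\{0,1\}^d$, and write $e\in a$ if it uses link $e$. The set $\mathcal A$ of paths has size $K\ge2$ and rank $d_0$. A vector in the span of $\mathcal A$ is determined by a suitable set of $d_0$ coordinates, so
$$K\le2^{d_0}\le2^d.$$
The norm $\|\cdot\|$ is Euclidean, $\preceq$ is the semidefinite order, and $\widetilde O$ hides logarithms of $d$ and $T$. Running time counts operations on real numbers.

### 2.2 Model

We use the model of [ZM18]. Every link lies on some path. Choosing path $a$ in round $t$ reveals $\langle a,\mu\rangle+\eta_t$, where $\mu$ is unknown and, for a known constant $R>0$,
$$\mathbb E[e^{\alpha\eta_t}\mid\text{past}]\le e^{\alpha^2R^2/2}\qquad\text{for all }\alpha\in\mathbb R.$$
The shortest path $a_*$ is unique. The gap of $a$ is $\Delta(a)=\langle a-a_*,\mu\rangle$, and $\Delta_{\min},\Delta_{\max}$ are the extreme positive gaps. The regret is the sum of the gaps of the $T\ge2$ chosen paths. The normalization $\mu\in[0,1]^d$ is needed only when we compare with (1).

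In the *identifiable* setting of [ZM18], the links at the source and the destination are called external. They have known delay zero and are not counted as coordinates. There $d$ is the number of the other, internal, links, and the path vectors span $\mathbb R^d$.

Throughout, we put
$$H=1+\ln d,\qquad\beta=R\sqrt{2\ln(2KT^2)}.$$

### 2.3 Design Challenges and Solution Strategies

TTC samples slow basis paths as often as fast ones, which is costly when $\Delta_{\min}$ is small. MTTC therefore abandons it after about $\sqrt T$ rounds and switches to [BE15].

The instance-dependent proof in [ZM18] does not count the regret after this switch. For two paths with gap $T^{-1/4}$ and zero noise, the switch occurs. The first bound in (1) is then $O(T^{1/4}\ln T)$, whereas [BE15] guarantees only $O(\sqrt{T\ln T})$. So we do not claim (1) for that particular fallback.

Instead we go on exploring, but measure each path only as accurately as its gap demands. This calls for exploration paths that express a fast path with little weight on slow ones.

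## 3 Exploration Basis

### 3.1 Weighted Spanners

A *cost* is a function $c(a)=\langle a,\psi\rangle$ that is positive on every path. The entries of $\psi$ may be negative. An additive constant is allowed, since it can be placed on the links leaving the source.

**Lemma 3.1.** *Given a cost $c$, one can find in deterministic polynomial time paths $b_1,\dots,b_{6d}$, not necessarily distinct, such that every path $a$ has an expansion*
$$a=\sum_i\nu_{a,i}b_i\qquad\text{with}\qquad\sum_i\nu_{a,i}^2\,c(b_i)\le H\,c(a).$$

*Proof.* We cover the links greedily, walk at random along the resulting flow, and select $6d$ outcomes of the walk. See Appendix A.1. ∎

### 3.2 Estimation Error

**Lemma 3.2.** *Consider consecutive rounds whose paths are all decided before the first of them. Suppose that disjoint groups of $n_1,n_2,\ldots\ge1$ of these rounds use the paths $b_1,b_2,\ldots$, and fix in advance an expansion $a=\sum_i\nu_{a,i}b_i$ of every path. Let $\hat\mu$ be any least squares estimate from these rounds. Given the earlier history, with probability at least $1-T^{-2}$,*
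$$\langle a,\hat\mu-\mu\rangle^2\le\beta^2\sum_i\frac{\nu_{a,i}^2}{n_i}\qquad\text{for all }a\in\mathcal A.$$

*Proof.* Each error is a fixed linear combination of the noise terms, whatever the rank of the design. See Appendix A.2. ∎

## 4 Top-Two Comparison Algorithm: A Warm-Up

This section reproves the instance-dependent theorem of [ZM18] for their own algorithm. The main proof does not depend on it.

### 4.1 Design Details

TTC receives an $S$-approximate barycentric spanner [AK04], that is, $d_0$ paths that express every path with coefficients in $[-S,S]$. In epoch $m=1,2,\dots$ it uses each of them once and fits least squares to all its data. It commits to the estimated shortest path when that path beats the runner-up by more than $2\tilde\Delta_m$, where
$$\tilde\Delta_m=SR\sqrt{\kappa/m}.$$
In [ZM18], $\kappa=2\ln(2)d_0^2+8d_0\ln T$ for identifiable networks, and $\kappa=32\ln(6)d_0^2+96d_0\ln T$ in general.

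### 4.2 Regret Analysis

**Theorem 4.1.** *For either value of $\kappa$, the expected regret of TTC is at most*
$$\frac{16S^2R^2\kappa\,d_0\Delta_{\max}}{\Delta_{\min}^2}+(d_0+1)\Delta_{\max}.$$

*Proof.* Apply Lemma 3.2 with every $n_i=m$. See Appendix A.3. ∎

In the identifiable setting $S$ is a constant and $\Delta_{\min}\le d=d_0$, so this is the first bound in (1).

## 5 Weighted Top-Two Comparison Algorithm: Both Bounds at Once

### 5.1 Design Intuitions

Epoch $m$ works at an accuracy $\epsilon_m$ proportional to $2^{-m}$, and the cost of a path is $\epsilon_m$ plus its estimated gap. If we sample the paths of Lemma 3.1 in inverse proportion to their costs, every delay is estimated to within a small fraction of its cost. This keeps the next costs comparable to the true gaps.

Epoch $m$ then has length proportional to $4^m$ but regret proportional to $2^m$. The top-two test limits $2^m$ in terms of $\Delta_{\min}$, and the horizon limits it in terms of $T$. These limits are the two regret bounds.

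### 5.2 Design Details

**Algorithm (Weighted TTC).** Put $\epsilon_0=8\beta\sqrt H$, $\epsilon_m=2^{-m}\epsilon_0$ and $\hat\mu_0=0$. For $m=0,1,2,\dots$, until $T$ rounds have been used:

1. Find a shortest path $\tilde a_m$ for $\hat\mu_m$, and define $c_m(a)=\epsilon_m+\langle a-\tilde a_m,\hat\mu_m\rangle$.
2. If every other path has $c_m(a)>2\epsilon_m$, use $\tilde a_m$ in all remaining rounds.
3. Otherwise take $b_1,\dots,b_{6d}$ from Lemma 3.1 with cost $c_m$. Give each $i$ a block of $4^m$ rounds. Use $b_i$ in $n_i=\lceil4^m\epsilon_m/c_m(b_i)\rceil$ of them, and $\tilde a_m$ in the rest.
4. Let $\hat\mu_{m+1}$ be a least squares estimate from this epoch alone.

Since $c_m\ge\epsilon_m$, we have $1\le n_i\le4^m$. Step 2 is the top-two test of [ZM18]. Every other path omits a link of $\tilde a_m$, so the runner-up is found by deleting each such link in turn and recomputing a shortest path. The algorithm is deterministic and takes time polynomial in $d$ per round.

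### 5.3 Regret Analysis

**Theorem 5.1.** *Let $Q=\min\{3\epsilon_0/\Delta_{\min},\sqrt{T/d}\}$. On any directed acyclic network with $d$ links, and for $\mu\in\mathbb R^d$, Weighted TTC has expected regret at most*
$$32\,d\epsilon_0Q+7\,d\Delta_{\max}\log_2(2+2Q).\tag{2}$$
*In particular, it has*

- *instance-dependent regret* $\displaystyle O\left(\frac{R^2H(d\ln T+d^2)\Delta_{\max}}{\Delta_{\min}^2}+d\Delta_{\max}\right)$;
- *worst case regret* $\widetilde O\big(Rd\sqrt T+d\Delta_{\max}\big)$.

*Proof.* An induction compares $c_m$ with $\Delta$, and we then sum over the epochs. See Appendix A.4. ∎

The leading instance-dependent term is smaller than that of (1) by a factor $d/H\ge1$.

## 6 General Networks

Theorem 5.1 makes no assumption on the rank. It remains to express it in the parameters of [ZM18].

**Theorem 6.1.** *Let $\mu\in[0,1]^d$ and let $R$ be constant. For every $T\ge2$, there is a deterministic polynomial time policy with the following guarantees. It needs no knowledge of the gaps.*

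1. *In the identifiable setting, its expected regret satisfies both bounds in (1).*
2. *On any directed acyclic network, its expected regret is both*
$$O\left(\frac{(d_0^2\ln T+d_0^3)\Delta_{\max}}{\Delta_{\min}^2}+d_0\Delta_{\max}\right)\qquad\text{and}\qquad\widetilde O\big(d_0\sqrt T+d_0\Delta_{\max}\big).$$

*Proof.* In both cases the network is equivalent to one with $O(d_0)$ links. See Appendix A.5. ∎

**Remark 1.** For general networks, [ZM18, Section 6.4] states the first bound with an extra factor $S^2\ge1$, states the second as $\widetilde O(d\sqrt T)$, and omits $d_0\Delta_{\max}$. That term is the price of one pass through a basis. Part 2 implies their first bound once $d_0^2+d_0\ln T\ge\Delta_{\min}^2$, and their second once $T\ge d_0^2$. Without some such proviso, each of their two bounds fails for every policy (Appendix A.6).

**Remark 2.** One may also keep MTTC and replace only its fallback by the policy of part 1. Its TTC stage lasts $\widetilde O(\sqrt T)$ rounds, so it costs $\widetilde O(d\sqrt T)$, and it also obeys Theorem 4.1. This version of MTTC therefore satisfies (1).

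## 7 Related Works

The problem, the target bounds and the stopping test come from [ZM18]. Lemma 3.2 is the standard fixed design argument behind phased elimination [LS20, Chapters 20 and 22]. Inverse gap weighting goes back to [AL99], and the induction comparing estimated with true gaps follows [AHK+14, SX22].

The closest algorithms are those of Zhu, Foster, Langford and Mineiro [ZFLM22] and of Hanna, Yang and Fragouli [HYF23]. Both reweight a barycentric spanner by estimated gaps, and the latter obtains gap-dependent as well as worst case bounds. Section 5 follows their plan. However, a barycentric spanner is only guaranteed to approximate an optimal design within a factor of order $d$, which costs $\sqrt d$ in the worst case regret. For paths, Lemma 3.1 reduces that factor to $O(\ln d)$.

Lemma 3.1 gives an approximate volumetric spanner for the vectors $a/\sqrt{c(a)}$. Hazan, Karnin and Meka [HKM14] introduced these spanners and built them from John's theorem and the sparsification of [BSS12]. For a finite set, their running time is polynomial in its size, which here is $K$. Each step of our construction has a precedent:

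- Step 1 is Chvátal's analysis of greedy set cover [C79]. Its use in place of a convex program is suggested by [CFJ+13].
- Step 2 uses the Markov walk and the telescoping identity behind the loss estimators of [MFJ+25, IJL+25].
- Step 3 is the lower barrier half of [BSS12], which [CD23] also uses for least squares.

We have not seen these steps combined, and we claim only the combination.

Ito, Jamieson, Luo, Maiti and Tsuchiya [IJL+25] obtain logarithmic and $\sqrt T$ regret simultaneously for shortest paths, by follow-the-regularized-leader and a self-bounding analysis. They also handle adversarial losses and have finer gap dependence. They assume that the observed total lies in $[0,1]$. Here the noise is unbounded and path means reach $d$, so rescaling loses up to a factor $d$ in the worst case bound. Gopalan [G26] proves the worst case bound $O(d\sqrt T)$ with a linear optimization oracle, for actions and parameters in the unit ball, using Gaussian comparison. That theorem does not supply the instance-dependent half of (1).

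## 8 Conclusion

The two guarantees of [ZM18] follow from one estimate once exploration is weighted by estimated gaps. The network makes this efficient: its paths are exponentially many, but a good exploration distribution can be built by covering its $d$ links.

## A Proofs

### A.1 Proof of Lemma 3.1

**Step 1: cover the links.** Initially all links are uncovered. Let $k(p)$ be the current number of uncovered links on path $p$. While some link is uncovered, choose $p$ maximizing $k(p)/c(p)$, send $k(p)/c(p)$ units of flow along it, and mark its links covered. The total flow $x$ satisfies $\langle x,\psi\rangle=\sum k(p)=d$.

List the links of any path $a$ in reverse order of covering. Just before the $j$th was covered we had $k(a)\ge j$, so that link received at least $j/c(a)$ units. Hence
$$\sum_{e\in a}\frac1{x_e}\le H\,c(a).\tag{3}$$
Multiplying $c$ by a positive constant divides $x$ by that constant and does not change the claim. So we may assume that one unit of flow leaves the source.

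**Step 2: walk along the flow.** Let $q$ be the random path that leaves each node by link $e$ with probability proportional to $x_e$. By flow conservation $\Pr(e\in q)=x_e$, so $\mathbb E\,c(q)=d$.

Fix link lengths $\theta\in\mathbb R^d$. Let $h(v)$ be the expected length of the walk from $v$ to the destination, except that $h(\text{source})=0$. For $e=(u,v)$ put $g_e=\theta_e+h(v)-h(u)$. Telescoping gives $\langle a,\theta\rangle=\sum_{e\in a}g_e$ for every path $a$.

Along $q$, each term after the first has mean zero given the earlier links. The cross terms therefore vanish, and $\mathbb E\langle q,\theta\rangle^2=\sum_ex_eg_e^2$. By Cauchy–Schwarz and (3),
$$\langle a,\theta\rangle^2\le H\,c(a)\,\mathbb E\langle q,\theta\rangle^2.$$

Every path has positive probability, so we can choose coordinates on the span of $\mathcal A$ in which $\mathbb E\,qq^\top=I$. We use them from now on. The last inequality holds for every linear functional, and the choice $\theta=a$ gives
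$$\|a\|^2\le H\,c(a).\tag{4}$$

**Step 3: select $6d$ paths.** Call a symmetric matrix $A$ *good* if $A\succ0$ and $\operatorname{tr}A^{-1}\le d$. We claim that if $A$ is good, then so is
$$A'=A-\frac{I}{3d}+\frac{bb^\top}{c(b)}$$
for some path $b$.

All eigenvalues of $A$ are at least $1/d$. So $M=(A-I/(3d))^{-1}$ satisfies $A^{-1}\preceq M\preceq\frac32A^{-1}$, and
$$\operatorname{tr}M-\operatorname{tr}A^{-1}=\frac{\operatorname{tr}(MA^{-1})}{3d}\le\frac{\operatorname{tr}M^2}{3d}.$$
Define $f(b)=3d\,b^\top M^2b-(c(b)+b^\top Mb)\operatorname{tr}M^2$. Then
$$\mathbb Ef(q)=(2d-\operatorname{tr}M)\operatorname{tr}M^2\ge0,$$
so some path has $f(b)\ge0$. For this path $A'\succeq M^{-1}\succ0$, and the Sherman–Morrison formula gives
$$\operatorname{tr}\big((A')^{-1}\big)=\operatorname{tr}M-\frac{b^\top M^2b}{c(b)+b^\top Mb}\le\operatorname{tr}M-\frac{\operatorname{tr}M^2}{3d}\le\operatorname{tr}A^{-1}.$$
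This proves the claim.

Apply it $6d$ times, starting from the good matrix $I$. The result is $W-I\succ0$, where $W=\sum_ib_ib_i^\top/c(b_i)$. Put $\nu_{a,i}=b_i^\top W^{-1}a/c(b_i)$. Then $\sum_i\nu_{a,i}b_i=a$, and by (4),
$$\sum_i\nu_{a,i}^2\,c(b_i)=a^\top W^{-1}a\le\|a\|^2\le H\,c(a).$$

**Running time.** Step 1 has at most $d$ iterations. In each, dynamic programming finds the cheapest path for every value of $k(p)$.

In Step 3, build $b$ link by link, keeping the conditional expectation of $f(q)$ nonnegative. The function $f$ is quadratic in the link indicators. So we need only the probabilities that the remaining walk uses a given link or pair of links, and dynamic programming computes these too. ∎

### A.2 Proof of Lemma 3.2

Let the rows of $D$ be the paths used, let $\eta$ be the noise vector, and let $P$ be the orthogonal projection onto the column space of $D$. Least squares gives $D(\hat\mu-\mu)=P\eta$.

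Fix a path $a$. Let $z$ have entry $\nu_{a,i}/n_i$ on each round of group $i$, and zero elsewhere. Then $a=D^\top z$, so
$$\langle a,\hat\mu-\mu\rangle=\langle Pz,\eta\rangle,\qquad\|Pz\|^2\le\|z\|^2=\sum_i\nu_{a,i}^2/n_i.$$
The vector $Pz$ is fixed in advance. Conditioning one round at a time gives $\mathbb Ee^{\alpha\langle Pz,\eta\rangle}\le e^{\alpha^2R^2\|z\|^2/2}$. By the Chernoff bound, the error exceeds $\beta\|z\|$ in absolute value with probability at most $2e^{-\beta^2/(2R^2)}=1/(KT^2)$. Sum over the $K$ paths. ∎

### A.3 Proof of Theorem 4.1

Since $K\le2^{d_0}$, both values of $\kappa$ satisfy $d_0\beta^2\le R^2\kappa$. For the analysis, continue the exploration with zero noise after TTC commits, so that the schedule is fixed. By Lemma 3.2, with probability at least $1-1/T$, every path has error at most $S\beta\sqrt{d_0/m}\le\tilde\Delta_m$ after every epoch $m\le T$.

On this event, a path that leads by more than $2\tilde\Delta_m$ is optimal. Also, $a_*$ has such a lead once $4\tilde\Delta_m<\Delta_{\min}$. So there are at most $1+16S^2R^2\kappa/\Delta_{\min}^2$ epochs, each costing at most $d_0\Delta_{\max}$. The complementary event adds at most $\Delta_{\max}$ to the expectation. ∎

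### A.4 Proof of Theorem 5.1

By Lemmas 3.2 and 3.1, with probability at least $1-1/T$, every completed epoch $m$ and every path $a$ satisfy
$$\langle a,\hat\mu_{m+1}-\mu\rangle^2\le\frac{\beta^2H\,c_m(a)}{4^m\epsilon_m}=\frac{\epsilon_m\,c_m(a)}{64}\le\left(\frac{c_m(a)}8\right)^2.\tag{5}$$
The complementary event adds at most $\Delta_{\max}$ to the expected regret. Assume (5).

**1. Costs track gaps.** We claim that, for all paths $a$,
$$c_m(a)\le2\epsilon_m+2\Delta(a)\quad(m\ge0),\qquad c_m(a)\ge\tfrac34\Delta(a)\quad(m\ge1).\tag{6}$$
The upper bound holds for $m=0$, since $c_0\equiv\epsilon_0$. Suppose it holds for $m$, and put $\ell(a)=\langle a,\hat\mu_{m+1}\rangle-\langle a_*,\mu\rangle$. By (5),
$$|\ell(a)-\Delta(a)|\le\tfrac12\epsilon_{m+1}+\tfrac14\Delta(a).$$
As $\Delta\ge0$ and $\Delta(a_*)=0$, it follows that $|\min\ell|\le\frac12\epsilon_{m+1}$. Thus $c_{m+1}=\epsilon_{m+1}+\ell-\min\ell$ lies between $\frac34\Delta$ and $2\epsilon_{m+1}+\frac54\Delta$. This proves (6).

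**2. Exploration stops correctly and early.** By (6), $c_m(a_*)\le2\epsilon_m$, so the algorithm can commit only to $a_*$.

Let $\bar m$ be the last epoch in which it explores, and suppose $\bar m\ge1$. The test failed in that epoch, so two paths have cost at most $2\epsilon_{\bar m}$. One of them is suboptimal, and (6) gives $\frac34\Delta_{\min}\le2\epsilon_{\bar m}$. The previous epoch was completed, so $6d\cdot4^{\bar m-1}\le T$. Together these give $2^{\bar m}\le Q$. Allowing for $\bar m=0$, we always have
$$2^{\bar m}\le1+Q.$$

**3. Sum the regret.** A block of epoch $0$ is one round and costs at most $\Delta_{\max}$. For $m\ge1$, (6) gives $\Delta(b_i)\le\frac43c_m(b_i)$ and $\Delta(\tilde a_m)\le\frac43\epsilon_m$. So a block costs at most
$$n_i\Delta(b_i)+4^m\Delta(\tilde a_m)\le\tfrac83\,4^m\epsilon_m+\Delta_{\max}=\tfrac83\,2^m\epsilon_0+\Delta_{\max}.$$
With $6d$ blocks per epoch, the total is at most
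$$32\,d\epsilon_0(2^{\bar m}-1)+6d(\bar m+1)\Delta_{\max}.$$
Adding $\Delta_{\max}$ for the complementary event proves (2).

Finally, $K\le2^d$ gives $\epsilon_0^2=O(R^2H(d+\ln T))$. The worst case bound follows from $Q\le\sqrt{T/d}$. The instance-dependent bound follows from $Q\le3\epsilon_0/\Delta_{\min}$, using $\log_2(2+2Q)=O(1+Q^2)$ and $\Delta_{\min}\le\Delta_{\max}$. ∎

### A.5 Proof of Theorem 6.1

**1. Identifiable networks.** A path without internal links has delay zero, and if there is one we always use it. Otherwise every intermediate node touches an internal link. After merging parallel external links, there are then at most $5d$ links in all. Since $\Delta_{\min}\le\Delta_{\max}\le d$, Theorem 5.1 gives (1) whenever $T\ge d^2$.

For $T<d^2$ no learning is needed. Every intermediate node touches an external link, since otherwise flow conservation there would prevent the path vectors from spanning $\mathbb R^d$. On any path, take the first node with a link to the destination. Its predecessor must have a link from the source. This yields a path with one internal link, whose gap $\Delta$ is at most $1$.

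Always using that path costs $T\Delta\le d\sqrt T$. If $\Delta>0$, then $\Delta_{\min}\le1$, so the cost is also at most $d^2\Delta_{\max}/\Delta_{\min}^2$.

**2. General networks.** If an intermediate node has only one outgoing link, contract that link and regard its delay as added to each link entering the node. This preserves the paths and their delays. It preserves the rank too, since the deleted coordinate is the sum of the entering ones.

When no such node remains, there are $d'$ links and at most $d'/2$ intermediate nodes. The paths span all solutions of the conservation equations at these nodes. Indeed, any solution plus a large multiple of $\sum_{a\in\mathcal A}a$ is a nonnegative flow, which decomposes into paths. Hence $d_0\ge d'-d'/2$. Apply Theorem 5.1 to the contracted network, which has $d'\le2d_0$ links. ∎

### A.6 Proof of the Last Claim in Remark 1

Both examples have zero noise, which the model allows for every $R$.

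For the instance-dependent bound, take two disjoint paths of $d/2$ links each. One of them, chosen at random, has all delays $0$, and the other has all delays $1$. Then $d_0=2$, $S=1$ and $\Delta_{\min}=\Delta_{\max}=d/2$. The bound without its additive term is $O((\ln T)/d)$, but the first round costs $d/4$ on average.

For the worst case bound, we use the classical counting argument for coin weighing. Put $k=d/2$ pairs of parallel links in series. In each pair, give the delays $0$ and $1$ in an independent random order. Feedback takes at most $k+1$ values. So, once its own randomness is fixed, a policy can reach at most $(k+1)^T$ paths in $T$ rounds.

By Hoeffding's inequality, each of these paths has gap at most $k/4$ with probability at most $e^{-k/8}$. Take $T=\lfloor k/(16\ln(k+1))\rfloor$. With probability at least $1-e^{-k/16}$, every round costs more than $k/4$. The expected regret is thus $\Omega(d^2/\ln d)$ on some instance, whereas $d\sqrt T\le d^{3/2}$. ∎
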